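# Weighted Sum-Rate Maximization Using Minorization-Maximization: Linear Convergence or a Strict Saddle for Almost Every Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Zhang, and Zhao proved that the minorization-maximization (MM) algorithm for weighted sum-rate (WSR) beamforming has a smallest squared step of order $1/t$ after $t$ iterations. We obtain geometric rates for almost every channel, under total, per-antenna, or per-group power constraints. In a multi-cell MIMO network, each run of MM or of the weighted minimum mean-square error (WMMSE) algorithm either converges linearly or accumulates only at strict saddles of an explicit singular type. In a single cell with a total power constraint, every run with positive initial rate converges linearly, and the $1/t$ bound becomes an exponential bound that is uniform over all initial points. In multi-cell networks, MM with one slack variable per constraint converges linearly to a local maximizer from almost every initial point. Two examples show that neither the exceptional channels nor the saddle alternative can be removed.**

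***Index Terms*—Weighted sum-rate maximization, minorization-maximization, WMMSE, linear convergence, error bound.**

## I. Introduction

WSR maximization is NP-hard in general [2], so beamformers are usually computed by iterations that seek a stationary point. The best known is WMMSE [3], [4]. The MM algorithm of [5], [6] replaces the curvature matrix of WMMSE by a multiple of the identity, which turns each update into a projected gradient step. Spectral-NFP [7] interpolates between the two.

The rates that we know of for these methods are sublinear. Shen et al. [8] bound the objective error by $O(1/t)$ near a point with a negative definite Hessian. Yang, Zhang, and Zhao [1] showed that this hypothesis fails for the WSR. For MM with a constant parameter $\eta>L/2$, where $L$ is a smoothness constant, they proved [1, Theorem 2]

$$
\min_{\tau\le t}\|W^{\tau+1}-W^\tau\|^2\le\frac{f^\star-f(W^0)}{(\eta-L/2)(t+1)}. \tag{1}
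$$

Most recently, Shao, Ma, Liu, and Xu [9] proved that WMMSE and related methods reach an $\epsilon$-near stationary point of the MISO problem in $O(1/\epsilon^2)$ iterations.

A linear rate follows from a Łojasiewicz inequality with exponent $1/2$ by a standard argument. The difficulty is to prove that inequality. Stationary points are not isolated, streams switch off, and multipliers can vanish. Genericity theorems for linear perturbations of the objective [10] do not apply, because a change of channel is not such a perturbation. We prove the following for almost every channel, under the power constraints of Section II.

- Every run of MM, WMMSE, or unextrapolated Spectral-NFP converges linearly, unless all its accumulation points are strict saddles at which an explicit matrix is singular (Theorem 7).
- In a single cell with a total power constraint, the right side of (1) can be replaced by $2f^\star\theta^{t+1}/\eta$, where $\theta<1$ does not depend on $W^0$. The $O(1/\epsilon^2)$ iteration count becomes $O(\log(1/\epsilon))$, also for multi-antenna users (Theorem 9).
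- With a suitable step rule and almost any initial point, a slack-variable version of MM converges linearly to a local maximizer in any multi-cell network. Unmodified MM does so in a single cell with a total power constraint (Theorem 10).

Unlike (1), these results exclude a null set of channels and do not cover arbitrary convex constraints. Their constants depend on the channel and are not explicit.

Our starting point, Lemma 2, is a real form of Teissier's idealistic Bertini theorem [11], closely related to the strict Thom condition [12]. It says that the gradient in the beamformers generically controls the variation of the gradient in the channel. The steps specific to the WSR are to recover the transmit covariances from the channel gradient, and to show that this recovery can fail only at saddles.

## II. WSR Maximization Using MM-Type Algorithms

There are $K$ base stations, and station $k$ serves a nonempty set $\mathcal U_k$ of users. User $u\in\mathcal U_k$ has weight $\alpha_u>0$, beamformer $W_u$, and covariance $Q_u=W_uW_u^{\mathsf H}$. Put $\Sigma_k=\sum_{u\in\mathcal U_k}Q_u$. The channel from station $l$ to user $v$ is $H_{v,l}$, and $H_v$ is the channel from the serving station. The numbers of antennas and streams are arbitrary. Noise powers are absorbed into the channels. The WSR is

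$$
f(W)=\sum_v\alpha_v(\log\det C_v-\log\det F_v),
$$

where $C_v=I+\sum_lH_{v,l}\Sigma_lH_{v,l}^{\mathsf H}$ and $F_v=C_v-H_vQ_vH_v^{\mathsf H}$.

The antennas of each station are partitioned into groups $g$, with coordinate projectors $\Phi_g$. Let $W_{[g]}$ collect the rows in group $g$ of that station's beamformers. We maximize $f$ over

$$
\mathcal C=\{W:\ p_g(W):=\|W_{[g]}\|^2\le P_g\ \text{for all }g\},\qquad P_g>0,
$$

and write $f^\star$ for the maximum. One group per station gives total power constraints, and singleton groups give per-antenna constraints. Norms are Frobenius unless marked otherwise, and $\langle\cdot,\cdot\rangle$ is the associated real inner product.

Let $Y_v=F_v^{-1}H_vW_v$ and

$$
B_v=\alpha_v(F_v^{-1}-C_v^{-1})=\alpha_vY_v(I+W_v^{\mathsf H}H_v^{\mathsf H}Y_v)^{-1}Y_v^{\mathsf H}. \tag{2}
$$

Put $A_{v,k}=H_{v,k}^{\mathsf H}B_vH_{v,k}$ and $A_k=\sum_vA_{v,k}$. The gradient of $f$ is $2G$, where

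$$
G_u=(\alpha_uH_u^{\mathsf H}F_u^{-1}H_u-A_k)W_u,\qquad u\in\mathcal U_k.
$$

A family such as $A=(A_k)$ acts on $W$ cell by cell, and $\|D\|_A^2=\langle D,AD\rangle$. The WMMSE minorization [4], [6], in the form [1, (3)], is

$$
f(W+D)\ge f(W)+2\langle G,D\rangle-\|D\|_A^2. \tag{3}
$$

Also $0\preceq A_k\preceq(L/2)I$, where $L=2\max_k\sum_v\alpha_v\|H_{v,k}\|_2^2$.

Fix $\kappa\in(1/2,1]$ and $\bar\eta>0$. A *run* is any sequence in $\mathcal C$ satisfying

$$
W^{t+1}\in\arg\max_{W\in\mathcal C}\ 2\langle G^t,W-W^t\rangle-\|W-W^t\|_{\Theta^t}^2,\qquad \kappa A_k^t\preceq\Theta_k^t\preceq\bar\eta I. \tag{4}
$$

The choice $\Theta_k^t=\eta_k^tI$ gives MM, where $\eta_k^t$ may be a constant above $L/2$, $\lambda_{\max}(A_k^t)$, or $\|A_k^t\|$. The choice $\Theta^t=A^t$ gives WMMSE. The curvature matrices of [7] also satisfy (4).

**Stationarity.** Introducing slacks lifts $\mathcal C$ to a product of spheres,

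$$
\mathcal M=\{X=(W,s):\ p_g(W)+s_g^2=P_g\ \text{for all }g\}.
$$

Define $\mu_g=\langle W_{[g]},G_{[g]}\rangle/P_g$ and $\Lambda_k=\sum_{g\text{ in }k}\mu_g\Phi_g$. The gradient of $f$ on $\mathcal M$ has norm $2r$, where

$$
r^2=\|G-\Lambda W\|^2+\sum_g\mu_g^2s_g^2 .
$$

We call $X$ *critical* if $r=0$. The KKT residual $\rho$ is given by

$$
\rho(W)^2=r^2+\sum_gP_g\min(\mu_g,0)^2 .
$$

It is continuous and vanishes exactly at the stationary points on $\mathcal C$, whose multipliers are the $\mu_g$. A stationary point is *regular* if

$$
M_k:=A_k+\Lambda_k\succ0\quad\text{for all }k,
$$

and *irregular* otherwise. This is the matrix that WMMSE inverts.

At a stationary point, let $h(D)=\frac12\nabla^2f[D,D]-\|D\|_\Lambda^2$. The point is a *strict saddle* if $h(D)>0$ for some $D$ with $\langle W_{[g]},D_{[g]}\rangle=0$ for every tight constraint $g$. Half the Hessian on $\mathcal M$, along a tangent vector $(D,d)$, equals $h(D)-\sum_g\mu_gd_g^2$. Hence strict saddles are exactly the stationary points where this Hessian has a positive eigenvalue. They are not local maximizers.

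The phrase *for generic $H$* means outside a Lebesgue-null set that depends only on the dimensions, weights, and constraints. Such a statement holds almost surely under any fading law with a density. *Linear convergence* means $\|W^t-W^*\|\le c\theta^t$ for some $c$ and some $\theta<1$.

## III. Convergence Rate Analysis

### A. Progress in one iteration

Let $\Delta^t=W^{t+1}-W^t$ and $f^t=f(W^t)$. Let $\nu_g^t\ge0$ be multipliers of the subproblem (4), and put $N_k^t=\sum_{g\text{ in }k}\nu_g^t\Phi_g$.

**Lemma 1.** *Let $\beta=(2\kappa-1)/(\kappa+1)$. For every $H$ there is $\gamma>0$ such that every run satisfies*

$$
f^{t+1}-f^t\ge\|\Delta^t\|^2_{2\Theta^t-A^t+N^t}\ge\beta\|\Delta^t\|^2_{\Theta^t+A^t+N^t}, \tag{5}
$$

$$
f^{t+1}-f^t\ge\gamma\Big(r(W^t)^2+\sum_gP_g\big(\nu_g^t-\mu_g(W^t)\big)^2\Big)\ge\gamma\rho(W^t)^2. \tag{6}
$$

*Proof.* We drop the index $t$ where possible. The optimality conditions of (4) are $G=\Theta\Delta+NW^{t+1}$ and $\nu_g(P_g-p_g(W^{t+1}))=0$. They bound every $\nu_g$ by a constant $\bar\nu$ independent of the run. They also give

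$$
2\langle NW^{t+1},\Delta\rangle=\|\Delta\|_N^2+\sum_g\nu_g(P_g-p_g(W^t)).
$$

By (3),

$$
f^{t+1}-f^t\ge\|\Delta\|^2_{2\Theta-A+N}+\sum_g\nu_g(P_g-p_g(W^t)).
$$

Since $\Theta\succeq\kappa A$, we have $2\Theta-A\succeq\beta(\Theta+A)$, which proves (5).

The bracket in (6) equals $\|G-NW^t\|^2+\sum_g\nu_g^2(P_g-p_g(W^t))$, as one sees by expanding in $\nu_g$. Since $G-NW^t=(\Theta+N)\Delta$, inequality (6) holds with $\gamma=\beta/(\bar\eta+\bar\nu)$. ∎

### B. An error bound for generic channels

The gradient of $f$ with respect to the channel is $2\Gamma$, where

$$
\Gamma_{v,l}=\mathbf 1_{\{v\in\mathcal U_l\}}\,\alpha_vF_v^{-1}H_vQ_v-B_vH_{v,l}\Sigma_l .
$$

Put $S_u=\alpha_uH_u^{\mathsf H}F_u^{-1}H_u-M_k$ for $u\in\mathcal U_k$, so that $S_uW_u=(G-\Lambda W)_u$. Direct multiplication gives

$$
\sum_l\Gamma_{v,l}H_{v,l}^{\mathsf H}=B_v,\qquad \sum_vH_{v,k}^{\mathsf H}\Gamma_{v,k}=\sum_{u\in\mathcal U_k}G_uW_u^{\mathsf H}, \tag{7}
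$$

$$
H_u^{\mathsf H}\Gamma_{u,k}=S_uQ_u+M_kQ_u-A_{u,k}\Sigma_k\qquad(u\in\mathcal U_k). \tag{8}
$$

For fixed $H$, (7) shows that $B_v$, $A_{v,k}$, $\mu_g$, and $M_k$ are real-linear functions of $\Gamma$. Taking traces in (7) recovers [1, Lemma 3] in the form

$$
\langle W,G\rangle=\sum_v\operatorname{tr}B_v,\qquad\text{which is positive if and only if }f(W)>0. \tag{9}
$$

We use the following facts about semialgebraic sets and maps [13]. First-order formulas in rational functions define semialgebraic sets. Such a set has finitely many connected components, and it is null if its interior is empty. Semialgebraic selections exist, and a semialgebraic map on a ball is analytic on some smaller ball.

We also use Puiseux's theorem with parameters [14]. If $\Omega$ is an open ball and $X:\Omega\times(0,1)\to\mathbb R^n$ is bounded and semialgebraic, then there are a smaller ball $\Omega'$, an integer $p\ge1$, and $\varepsilon>0$ such that $X(H,\tau^p)$ extends analytically from $\Omega'\times(0,\varepsilon)$ to $\Omega'\times(-\varepsilon,\varepsilon)$.

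**Lemma 2.** *For generic $H$, every critical point $X^*$ has a neighborhood in $\mathcal M$ on which $\|\Gamma(X)-\Gamma(X^*)\|\le c\,r(X)$ for some $c$. In particular, $\Gamma$ takes finitely many values on the critical set.*

*Proof.* The functions $\Gamma$ and $r^2$ are rational, so the channels violating the first claim form a semialgebraic set. Suppose it contains a ball. Select semialgebraically a critical point $X^*(H)$, and points $X(H,\tau)\in\mathcal M$ within distance $\tau$ of it, such that

$$
r(X(H,\tau))<\tau\,\|\Gamma(X(H,\tau))-\Gamma(X^*(H))\|. \tag{10}
$$

Let $\Xi(H,\tau)$ be the analytic extension of $X(H,\tau^p)$. It takes values in $\mathcal M$, and $\Xi(H,0)=X^*(H)$. Let $\psi(H,\tau)$ be the WSR at $\Xi(H,\tau)$ for the channel $H$, and let $V(H,\tau)$ be its gradient on $\mathcal M$ there. The derivatives of $\Xi$ are tangent to $\mathcal M$, so

$$
\partial_\tau\psi=\langle V,\partial_\tau\Xi\rangle,\qquad\nabla_H\psi=2\Gamma(\Xi)+(\partial_H\Xi)^{\mathsf T}V .
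$$

If $V\equiv0$, then $\psi$ and $\Gamma(\Xi)$ do not depend on $\tau$, contradicting (10).

Otherwise write $V=\tau^q\tilde V$, where $q\ge1$ and $\tilde V$ is analytic with $\tilde V(\cdot,0)\not\equiv0$. By the first identity, the analytic function $\psi(H,\tau)-\psi(H,0)$ is divisible by $\tau^{q+1}$. So is its gradient in $H$. The second identity then gives

$$
\Gamma(\Xi(H,\tau))-\Gamma(\Xi(H,0))=O(\tau^q).
$$

At a channel with $\tilde V(H,0)\ne0$, the residual $r$ has exact order $\tau^q$, whereas (10) makes it $O(\tau^{p+q})$. This contradiction proves the first claim.

It follows that $\Gamma$ is locally constant on the compact critical set, which proves the second claim. ∎

The next lemma inverts (8). It holds for every channel, and it relies on the presence of noise.

**Lemma 3.** *Consider a regular stationary point and a cell $k$. Let $Z_u$, $u\in\mathcal U_k$, be Hermitian matrices with sum $Z$. If $M_kZ_u=A_{u,k}Z$ for all $u\in\mathcal U_k$, then every $Z_u$ is zero.*

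*Proof.* Replace $W_u$, $H_{v,k}$, and $Z_u$ by $M_k^{1/2}W_u$, $H_{v,k}M_k^{-1/2}$, and $M_k^{1/2}Z_uM_k^{1/2}$. The matrices $F_v$ and $B_v$ do not change. Writing $A_u$ for the transformed $A_{u,k}$, the hypothesis and stationarity become

$$
Z_u=A_uZ,\qquad\alpha_uH_u^{\mathsf H}F_u^{-1}H_uW_u=W_u .
$$

Substituting the second equation into (2) gives

$$
A_u=Q_u(\alpha_uI+Q_u)^{-1}. \tag{11}
$$

Let $\Pi$ be the orthogonal projector onto the range of $Z$. Since $A_uZ$ is Hermitian, $A_u$ commutes with $Z$, and hence with $\Pi$. By (11), so does $Q_u$. Summing $Z_u=A_uZ$ over $u$ shows that $\sum_uA_u\Pi=\Pi$.

Set $E_u=\alpha_uF_u^{-1}H_uA_u^{1/2}\Pi$. The matrices $A_u$ and $W_u$ have the same range, so stationarity gives

$$
H_u^{\mathsf H}E_u=A_u^{1/2}\Pi,\qquad E_u^{\mathsf H}F_uE_u=\alpha_uA_u\Pi .
$$

Because $F_u\succeq I+H_u(\Sigma_k-Q_u)H_u^{\mathsf H}$,

$$
\alpha_u\operatorname{tr}(A_u\Pi)\ge\|E_u\|^2+\operatorname{tr}\big(A_u\Pi(\Sigma_k-Q_u)\big).
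$$

By (11), this reads $\operatorname{tr}(Q_u\Pi)\ge\|E_u\|^2+\operatorname{tr}(A_u\Pi\Sigma_k)$. Summing over $u\in\mathcal U_k$ yields

$$
\operatorname{tr}(\Sigma_k\Pi)\ge\sum_u\|E_u\|^2+\operatorname{tr}(\Pi\Sigma_k).
$$

Thus every $E_u$ vanishes, and so does every $A_u\Pi$. Hence $\Pi=0$, so $Z=0$ and $Z_u=A_uZ=0$. ∎

**Theorem 4.** *For generic $H$, every regular stationary point $X^*$ has a neighborhood in $\mathcal M$ on which, for some $c$,*

$$
\|Q-Q^*\|\le c\,r(X),\qquad|f(X)-f(X^*)|\le c\,r(X)^2. \tag{12}
$$

*There are finitely many regular stationary points up to the rotations $W_u\mapsto W_uU_u$ with $U_u$ unitary.*

*Proof.* Stars denote values at $X^*$. By Lemma 2 and (7), each of $\Gamma$, $A_{u,k}$, $\mu_g$, and $M_k$ differs from its starred value by $O(r)$. Also $S_uQ_u=O(r)$ and $S_u^*Q_u^*=0$. Subtracting (8) at the two points gives

$$
M_k^*(Q_u-Q_u^*)-A_{u,k}^*(\Sigma_k-\Sigma_k^*)=O(r).
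$$

By Lemma 3, the left sides define an injective linear map of $Q-Q^*$. This proves the first bound.

It follows that $S_u-S_u^*=O(r)$. Consequently $S_u^*W_u=O(r)$, and likewise $\mu_g^*s_g=O(r)$. As a function of the covariances, $f$ is smooth, with gradient $S_u+\Lambda_k$ in $Q_u$. Taylor's formula, together with $S_u^*Q_u^*=0$ and $\mu_g^*s_g^*=0$, gives

$$
f(X)-f(X^*)=\sum_u\operatorname{tr}(W_u^{\mathsf H}S_u^*W_u)-\sum_g\mu_g^*s_g^2+O(r^2).
$$

Any Hermitian $S$ satisfies $|w^{\mathsf H}Sw|\le\|S^\dagger\|_2\|Sw\|^2$. Both sums are therefore $O(r^2)$, which proves the second bound.

Finally, the first bound makes $Q$ locally constant on the semialgebraic set of regular stationary points. So $Q$ takes finitely many values there, and $Q_u$ determines $W_u$ up to a rotation. ∎

### C. Irregular stationary points

At an irregular stationary point, choose $k$ and $z\ne0$ with $M_kz=0$. All summands of $M_k$ are positive semidefinite, so

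$$
\Lambda_kz=0,\qquad B_vH_{v,k}z=0\quad\text{for all }v. \tag{13}
$$

Let $\mathcal U^z=\{v:H_{v,k}z=0\}$.

**Lemma 5.** *Assume that the matrix obtained by stacking all $H_{v,k}$ has no vanishing minor. Suppose that $B_vH_{v,k}W_u=0$ for all $v\notin\mathcal U^z$ and $u\in\mathcal U_k$. Then $H_uW_u=0$ for all $u\in\mathcal U_k\cap\mathcal U^z$.*

*Proof.* The kernel $\mathcal N$ of $\Lambda_k$ is a coordinate subspace containing $z$. On $\mathcal N$, the stacked map $(H_{v,k})_{v\in\mathcal U^z}$ has full rank and a nontrivial kernel, so it is surjective. Hence there is $D_u$, with columns in $\mathcal N$, such that $H_uD_u=H_uW_u$ and $H_{v,k}D_u=0$ for $v\in\mathcal U^z\setminus\{u\}$. Stationarity and the hypothesis give

$$
0=\langle D_u,\Lambda_kW_u\rangle=\langle D_u,G_u\rangle=\alpha_u\langle H_uW_u,C_u^{-1}H_uW_u\rangle .
$$

Thus $H_uW_u=0$. ∎

**Theorem 6.** *For generic $H$, every irregular stationary point is a strict saddle. Every stationary point that is not a strict saddle is a local maximizer, strict up to rotations.*

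*Proof.* The channels having an irregular stationary point that is not a strict saddle form a semialgebraic set. Suppose it contains a ball. After shrinking the ball, we may select such a point $W(H)$ analytically and assume that no minor in Lemma 5 vanishes. We may also keep fixed the singular cell $k$, the set $\mathcal T$ of tight groups, and the set $\mathcal T_+=\{g:\mu_g>0\}$.

*Step 1: tight constraints with zero multiplier can be ignored.* Let

$$
\mathcal D=\{D:\langle W_{[g]},D_{[g]}\rangle=0\text{ for all }g\in\mathcal T_+\}.
$$

We show that $h\le0$ on $\mathcal D$. Take $g\in\mathcal T\setminus\mathcal T_+$, and let $T_\tau$ scale the antennas of group $g$ by $1+\tau$. Put $W_\tau=T_\tau W(HT_\tau)$, and let $\Lambda_\tau$ be the multiplier matrix of $W(HT_\tau)$.

We have $f(W;HT_\tau)=f(T_\tau W;H)$ and $\Lambda_\tau\Phi_g=0$. Therefore $G(W_\tau;H)=\Lambda_\tau W_\tau$. Moreover, $p_g(W_\tau)=(1+\tau)^2P_g$, and the other tight powers are constant.

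Let $\zeta_g$ be the derivative of $W_\tau$ at $0$. It lies in $\mathcal D$ and satisfies $G'[\zeta_g]-\Lambda\zeta_g=\dot\Lambda_0W$, where $\dot\Lambda_0$ is supported on $\mathcal T_+$. So $\zeta_g$ is orthogonal to all of $\mathcal D$ for the bilinear form of $h$. Subtracting multiples of the $\zeta_g$ from any $D\in\mathcal D$ makes it tangent to every tight constraint without changing $h(D)$. The point is not a strict saddle, so $h(D)\le0$.

*Step 2: curvature along $z$.* Fix $u\in\mathcal U_k$ and a unit vector $e$. Let $D_u=ze^{\mathsf H}$, with all other blocks of $D$ zero. By (13), $D\in\mathcal D$ and $\|D\|_\Lambda=0$.

Put $a_v=H_{v,k}z$ and $b_v=H_{v,k}W_ue$. Along $W+\tau D$, the matrix $C_v$ changes by $\tau(a_vb_v^{\mathsf H}+b_va_v^{\mathsf H})+\tau^2a_va_v^{\mathsf H}$. So does $F_v$ for $v\ne u$, while $F_u$ is fixed. The coefficient of $\tau^2$ in $\log\det C_v$ is

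$$
(a_v^{\mathsf H}C_v^{-1}a_v)(1-b_v^{\mathsf H}C_v^{-1}b_v)-\operatorname{Re}\big[(a_v^{\mathsf H}C_v^{-1}b_v)^2\big].
$$

By (13) and (2), $F_v^{-1}a_v=C_v^{-1}a_v$ and $Y_u^{\mathsf H}a_u=0$. The latter gives $a_u^{\mathsf H}C_u^{-1}b_u=0$. Hence

$$
h(D)=\alpha_u(a_u^{\mathsf H}C_u^{-1}a_u)(1-b_u^{\mathsf H}C_u^{-1}b_u)+\sum_{v\ne u}(a_v^{\mathsf H}C_v^{-1}a_v)(b_v^{\mathsf H}B_vb_v).
$$

Since $C_u\succeq I+b_ub_u^{\mathsf H}$, the factor $1-b_u^{\mathsf H}C_u^{-1}b_u$ is positive. All terms are nonnegative, so by Step 1 they all vanish, for every $u$ and $e$. Thus $\mathcal U_k\subseteq\mathcal U^z$, and the hypothesis of Lemma 5 holds.

*Step 3: cell $k$ can be deleted.* Lemma 5 gives $H_uW_u=0$, and hence $B_u=0$, for all $u\in\mathcal U_k$. Stationarity then gives $M_kW_u=0$. Therefore $\Lambda_kW_u=0$ and $B_vH_{v,k}W_u=0$ for all $v$. The first equality forces $\Lambda_k=0$, because a positive multiplier requires positive power. So

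$$
M_k=\sum_{v\notin\mathcal U_k}H_{v,k}^{\mathsf H}B_vH_{v,k}. \tag{14}
$$

By (2), the second equality gives $H_{v,k}\Sigma_kH_{v,k}^{\mathsf H}Y_v=0$. Removing the interference of cell $k$ from $F_v$ therefore preserves the equation $F_vY_v=H_vW_v$. It follows that $Y_v$, $B_v$, and $G_v$ are unchanged for $v\notin\mathcal U_k$. The remaining beamformers are thus stationary for the network without cell $k$, with the same matrices $B_v$.

*Step 4: the ball is null.* Apply Lemma 2 and (7) to that smaller network. For almost every choice of the channels to users outside $\mathcal U_k$, the matrix (14) belongs to a finite set determined by those channels alone. If $K=1$, it is simply zero.

For $u\in\mathcal U_k$, Step 2 shows that $H_u$ annihilates the nonzero subspace $\ker M_k$. This confines $H_u$ to a finite union of proper subspaces. By Fubini's theorem the ball is null, a contradiction. The first claim follows.

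For the second claim, let $X^*$ be stationary and not a strict saddle. It is regular, so (12) holds, and its Hessian on $\mathcal M$ is negative semidefinite. We argue as in [15]. The splitting lemma provides analytic coordinates in which

$$
f-f(X^*)=-\|x\|^2+\chi(y),\qquad\chi(y)=O(\|y\|^3).
$$

At $x=0$, (12) gives $|\chi|\le c'\|\nabla\chi\|^2$. If $\chi$ had a lowest nonzero homogeneous term of degree $m\ge3$, restriction to a ray would give $m\ge2m-2$, which is false. So $\chi\equiv0$, and $X^*$ is a local maximizer. Nearby points of equal value are critical, and they have $Q=Q^*$ by (12). ∎

### D. Linear convergence

**Theorem 7.** *For generic $H$, every run of (4) satisfies exactly one of the following.*

1. *The whole sequence converges to a regular stationary point $W^*$, with*
$$
\|W^t-W^*\|\le c\theta^t,\qquad0\le f(W^*)-f^t\le c\theta^{2t}.
$$
*Here $\theta<1$ depends only on the problem instance, $\kappa$, and $\bar\eta$. The constant $c$ may depend on the run.*
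2. *Every accumulation point is an irregular strict saddle.*

*Proof.* The values $f^t$ are nondecreasing and bounded. By (6), $\rho(W^t)\to0$ and $N^t-\Lambda(W^t)\to0$. In particular, all accumulation points are stationary. If none is regular, Theorem 6 gives the second alternative.

Otherwise let $W^*$ be a regular accumulation point, and put $e_t=f(W^*)-f^t$, which decreases to $0$. Choose $\delta,m>0$ such that, within distance $\delta$ of $W^*$, we have $M_k(W)\succeq2mI$ and (12) holds with a constant $c_0>\gamma$. For large $t$ with $\|W^t-W^*\|\le\delta$, we then have $A^t+N^t\succeq mI$. Inequalities (5), (6), and (12) give

$$
e_{t+1}\le\theta^2e_t,\qquad\|\Delta^t\|\le\sqrt{e_t/(\beta m)},\qquad\theta^2:=1-\gamma/c_0 .
$$

Choose a large $t_1$ with

$$
\|W^{t_1}-W^*\|+\frac{\sqrt{e_{t_1}/(\beta m)}}{1-\theta}\le\delta .
$$

By induction, all later iterates stay within distance $\delta$ of $W^*$ and obey these estimates. Summing the geometric series gives the stated bounds.

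Rotations preserve $f$ and $r$, and there are finitely many regular points up to rotations. So one value of $c_0$, and hence of $\theta$, serves all of them. ∎

**Corollary 8.** *For generic $H$, a run converges linearly in each of the following cases.*

1. *Some accumulation point is a local maximizer.*
2. *There is one cell with a total power constraint, and $f(W^0)>0$.*
3. *All users have one antenna, and at some accumulation point every cell has a user with positive rate. For one cell, $f(W^0)>0$ suffices.*

*Proof.* In each case we exhibit a regular accumulation point. In case 1 this follows from Theorem 6. In case 2, (9) gives $\mu>0$ wherever $f>0$, so $M_1\succ0$.

In case 3, suppose the point is irregular. Each $B_v$ is a scalar, so (13) gives $B_v=0$ for $v\notin\mathcal U^z$. These users have zero rate, and Lemma 5 applies. It shows that the remaining users of cell $k$ also have zero rate, a contradiction. ∎

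The next theorem replaces (1) by a bound whose constants do not depend on the initial point.

**Theorem 9.** *Let $H$ be generic. Suppose that either*

- *there is one cell with a total power constraint, and $f_0=0$; or*
- *all stationary points with $f\ge f_0$ are regular.*

*Then there is $\theta<1$ such that every run with $f(W^0)\ge f_0$ satisfies, for all $t\ge0$,*

$$
\gamma\min_{\tau\le t}\rho(W^\tau)^2\le\min_{\tau\le t}(f^{\tau+1}-f^\tau)\le2f^\star\theta^{t+1}.
$$

*In particular, MM with a constant $\eta>L/2$ satisfies*

$$
\min_{\tau\le t}\|W^{\tau+1}-W^\tau\|^2\le\frac{2f^\star}{\eta}\,\theta^{t+1}. \tag{15}
$$

*Proof.* We first check that $|f-f(W^*)|\le c\,r^2$ near each stationary point $W^*$ with $f(W^*)\ge f_0$. By Theorem 4 and (9), only the single-cell case with $f(W^*)=0$ needs an argument.

In that case put $\epsilon(W)^2=\sum_u\|H_uW_u\|^2$, which vanishes at $W^*$. By (2) and (9), each of $f$, $A$, and $\mu$ is $O(\epsilon^2)$. Pairing with $H_u^\dagger H_uW_u$ shows that $\|H_u^{\mathsf H}F_u^{-1}H_uW_u\|\ge c_1\|H_uW_u\|$ on $\mathcal C$, for some $c_1>0$. Thus $r\ge c_2\epsilon-O(\epsilon^2)$ with $c_2>0$, and $f=O(r^2)$ near $W^*$.

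Cover the stationary points in the compact set $\{W\in\mathcal C:f\ge f_0\}$ by finitely many such neighborhoods. Let $\mathcal V$ be the set of values of $f$ at their centers. On the rest of the compact set, $\rho$ is bounded away from zero. Since $r\le\rho$, inequality (6) yields a constant $\gamma'>0$, independent of the run, with

$$
f^{\tau+1}-f^\tau\ge\gamma'\operatorname{dist}(f^\tau,\mathcal V). \tag{16}
$$

Let $\varepsilon=\min_{\tau\le t}(f^{\tau+1}-f^\tau)$, and assume $\varepsilon>0$. We count the indices $\tau\le t$ according to $\operatorname{dist}(f^\tau,\mathcal V)$.

At most $3|\mathcal V|$ indices have distance at most $\varepsilon$, since each step gains at least $\varepsilon$. The values at distance in $(d,2d]$ lie in $2|\mathcal V|$ intervals of length $d$. By (16), at most $2|\mathcal V|(1+1/\gamma')$ indices have such a distance. All distances are at most $f^\star$, so summing over $d=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives

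$$
t+1\le J\big(1+\log_2(f^\star/\varepsilon)\big),\qquad J=|\mathcal V|(5+2/\gamma').
$$

The claim follows with $\theta=2^{-1/J}$. For (15), inequality (5) gives $f^{\tau+1}-f^\tau\ge\eta\|\Delta^\tau\|^2$. ∎

## IV. Slack-MM: An Adaptation That Avoids Saddles

Projection onto $\mathcal C$ is not smooth, which obstructs the usual proof of saddle avoidance. The classical device of squared slack variables removes this obstruction at the cost of one scalar per constraint.

Let each $\eta_k$ be a real-analytic function of $W$ with

$$
\eta_k(W)>\lambda_{\max}(A_k(W))\quad\text{for all }W. \tag{17}
$$

Examples are a constant above $L/2$, and $(\|A_k\|^2+\varepsilon)^{1/2}$ with $\varepsilon>0$. Write $X_g=(W_{[g]},s_g)$ and $\hat G_g=(G_{[g]},0)$. Start from $W^0$ in the interior of $\mathcal C$, with $s_g^0=\sqrt{P_g-p_g(W^0)}$. Slack-MM is the iteration $X^{t+1}=\Psi(X^t)$, where

$$
\Psi(X)_g=\sqrt{P_g}\,\frac{\eta_kX_g+\hat G_g}{\|\eta_kX_g+\hat G_g\|}\qquad(g\text{ in cell }k).
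$$

The slacks remain positive, so $\Psi$ is an analytic self-map of the connected manifold $\mathcal M_+=\{X\in\mathcal M:s>0\}$.

**Theorem 10.** *Let $H$ be generic and assume (17). For almost every $W^0\in\mathcal C$, Slack-MM converges linearly to a local maximizer that is strict up to rotations. In a single cell with a total power constraint, the same holds for the unmodified MM algorithm.*

*Proof.* *Convergence.* The point $X^{t+1}$ maximizes $2\langle\hat G^t,X-X^t\rangle-\|X-X^t\|_\eta^2$ over $\mathcal M$. Also, $\hat G^t-\eta(X^{t+1}-X^t)$ is normal to $\mathcal M$ at $X^{t+1}$. By (3), (17), and compactness, there are $a,b>0$ with

$$
f^{t+1}-f^t\ge a\|X^{t+1}-X^t\|^2,\qquad r(X^{t+1})\le b\|X^{t+1}-X^t\|. \tag{18}
$$

For an analytic function on a compact analytic manifold, these two inequalities imply convergence to a single critical point $X^*$ [16, Theorem 2.9].

Write $\eta_k^tX_g^t+\hat G_g^t=c_g^tX_g^{t+1}$ with $c_g^t>0$. Then $c_g^t\to\eta_k^*+\mu_g^*$ and $s_g^{t+1}=(\eta_k^t/c_g^t)s_g^t$. If $\mu_g^*$ were negative, the positive sequence $s_g^t$ would be unbounded. So $X^*$ is stationary.

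*Saddle avoidance.* We use the stable-manifold argument of [17]. Every stationary point is a fixed point of $\Psi$, and $\Psi$ is analytic near it. Let $\mathcal P$ multiply block $g$ by $\eta_k+\mu_g>0$, and let $\Pi_T$ be the projector onto the tangent space. On that space,

$$
\Psi'=\mathcal P^{-1}\Pi_T(\eta+\hat G')=I+\tfrac12\mathcal P^{-1}\operatorname{Hess}_{\mathcal M}f .
$$

The derivative of $\eta_k$ contributes only a normal term, which $\Pi_T$ removes. Inequality (3) implies $G'\succeq-A$, so $\eta+\hat G'$ is positive definite and $\Psi'$ is invertible. At a strict saddle, $\Psi'$ has an eigenvalue above one.

By the center-stable manifold theorem [18, Theorem III.7], each strict saddle has a neighborhood in which the points whose orbits never leave lie in a disc of positive codimension. Countably many of these neighborhoods cover all strict saddles. Hence every orbit converging to a strict saddle enters a fixed null set.

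The point $W=0$ lifts to a stationary point in $\mathcal M_+$, so $\Psi'$ is invertible somewhere in $\mathcal M_+$. By analyticity, $\Psi$ is a local diffeomorphism off a closed null set. Preimages of null sets under its iterates are therefore null. Almost every initial point thus has a limit that is not a strict saddle. By Theorem 6, that limit is a regular local maximizer, strict up to rotations.

*Rate.* Put $e_t=f(X^*)-f^t$. For large $t$, (12) and (18) give $e_{t+1}\le(cb^2/a)(e_t-e_{t+1})$. So $e_t$ decreases geometrically, and by (18) so do the steps.

*One cell.* Almost every $W^0$ has positive rate. Corollary 8 then gives linear convergence to a point with $\mu>0$. At that point $W+G/\eta$ lies strictly outside the power ball, so the iterates reach the power sphere in finitely many steps. By (9), they remain on it.

On the sphere, MM coincides with $\Psi$ at $s=0$. The saddle-avoidance argument applies there, with a global maximizer as the point where $\Psi'$ is invertible. So the points of the sphere that lead to strict saddles form a null subset of the sphere.

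Before reaching the sphere, an orbit follows the analytic map $W\mapsto W+G/\eta$, whose derivative at $0$ is invertible, and then undergoes one radial normalization. Both maps pull null sets back to null sets. Theorem 6 completes the proof. ∎

## V. Examples

Both examples use unit weights, total power constraints, and MM with a constant $\eta>L/2$.

### A. Exceptional channels exist

Take one user with two streams, $H=\operatorname{diag}(1,2^{-1/2})$, and $P=1$. Start at $W=\operatorname{diag}(x,y)$ with $x,y>0$ and $x^2+y^2=1$. The iterates keep this form, and each step multiplies $y/x$ by

$$
\frac{\eta+(2+y^2)^{-1}}{\eta+(2-y^2)^{-1}} .
$$

This factor is below one, and its distance from one has exact order $y^2$ as $y\to0$. So $y_t$ has exact order $t^{-1/2}$. The limit $\operatorname{diag}(1,0)$ is the water-filling solution and is regular. Thus Theorems 7 and 9 cannot hold for every channel.

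### B. The saddle alternative occurs on an open set of channels

**Proposition 11.** *In a three-cell network, there is a nonempty open set of channels on which, for every $\eta>L/2$, some run converges with $\|W^t-W^*\|\ge c/t$ and $\|\Delta^t\|\ge c/t^2$ for some $c>0$ and all $t\ge1$.*

*Proof.* Each cell has one single-antenna user with one stream. Station 1 has three antennas and $P_1=2$. Stations 2 and 3 have one antenna and $P_2=P_3=1$. Take any channel sufficiently close to the following one: $H_{v,1}$ is the $v$th coordinate row, $H_{2,2}=\sqrt{3/2}$, and all other channels equal $1$.

Let $z$ be a unit vector with $H_{1,1}z=H_{3,1}z=0$, and consider $W=(yz,0,1)$. There, the coefficient of $W_2$ in $G_2$ is

$$
\frac{|H_{2,2}|^2}{1+|H_{2,3}|^2+y^2|H_{2,1}z|^2}-B_3|H_{3,2}|^2 .
$$

For the reference channel this equals $\frac{3}{2(2+y^2)}-\frac12$. So it has a simple zero $y$ near $1$, at which it is decreasing. Fix this $y$. The resulting point is stationary.

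Near this point, stations 1 and 2 are not projected, $W_3$ stays equal to $1$, and $W_2=x$ stays real. Modulo the phase of $W_1$, write $W_1=(y+\xi)z+\omega$ with $\xi$ real and $\omega\perp z$. The linearized iteration is the identity on $(\xi,x)$. On $\omega$ it is $I+S_1/\eta$, where

$$
S_1=C_1^{-1}H_{1,1}^{\mathsf H}H_{1,1}-B_3H_{3,1}^{\mathsf H}H_{3,1}.
$$

This matrix is nonsingular on $z^\perp$ and satisfies $S_1\succ-\eta I$. The $\omega$ block is therefore invertible and hyperbolic. The center manifold theorem [18] gives a locally invariant $C^1$ surface on which $\omega=o(|\xi|+|x|)$.

We have $z^{\mathsf H}G_1=-B_2\,\overline{H_{2,1}z}\,H_{2,1}W_1$, and $B_2$ is $x^2$ times a positive smooth function. On the surface, the iteration thus reads

$$
\xi^+=\xi-(b+o(1))x^2,\qquad x^+=x\big(1-a\xi+o(|\xi|+|x|)\big),
$$

with $a,b>0$. Fix $0<\varphi_1<\sqrt{a/b}<\varphi_2$ and a small $\xi_0>0$. In the sector $0<\xi\le\xi_0$, $\varphi_1\le\varphi:=x/\xi\le\varphi_2$, we have $0<\xi^+<\xi$ and

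$$
\varphi^+=\varphi\big(1+\xi(b\varphi^2-a+o(1))\big).
$$

A point on either side of the sector therefore exits through that side at the next step. On the segment $\xi=\xi_0$, the points that first exit through one side and those that first exit through the other form disjoint, nonempty, relatively open sets. By connectedness, some point never exits.

Along its orbit, $\xi_t-\xi_{t+1}$ has exact order $\xi_t^2$, so $\xi_t$ has exact order $1/t$. The phase increments of $W_1$ are $O(x_t^2)$ and hence summable. The run converges and satisfies both lower bounds. ∎

So the second alternative in Theorem 7 cannot be deleted, and (15) does not extend to all initial points in multi-cell networks.

## VI. Conclusion

For almost every channel and for power constraints on disjoint antenna groups, MM and WMMSE converge linearly unless they accumulate only at irregular strict saddles. In a single cell with a total power constraint, the sublinear bound of [1] improves to an exponential bound that is uniform in the initial point. In multi-cell networks, Slack-MM reaches a local maximizer at a linear rate from almost every initial point. We have not determined whether the unmodified multi-cell iterations also avoid irregular saddles from almost every initial point, or how $\theta$ depends on the SNR and the network size.
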